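# THE NUMBER OF FUNCTION VALUES NEEDED FOR DETERMINISTIC ACTIVE SET IDENTIFICATION IN LINEARLY CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many exact values of a continuously differentiable objective are needed to identify the active constraints, given a feasible point near a Karush–Kuhn–Tucker point of a linearly constrained problem in $n$ variables. We study deterministic rules that keep no information from one point to the next. At nondegenerate solutions three values suffice, on every polyhedron and in every dimension. Without nondegeneracy, $\lceil\log_2\log_2(n+1)\rceil+5$ values suffice to find a set of active constraints containing all those that admit a positive multiplier. We then prove lower bounds for every polyhedron that has an interior point and a vertex. Two values do not suffice at nondegenerate solutions if $n\ge6$. Without nondegeneracy, more than $\log_2\log_2n-2$ values are necessary, wherever the objective is evaluated, so the upper bound is optimal up to an additive constant. If only the outcomes of sufficient decrease tests are available, then exactly $\lceil\log_2(n+1)\rceil$ tests are needed on these polyhedra. The results determine what it costs to remove the stationarity hypothesis from the identification theorems of Lewis and Torczon.

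**Key words.** active sets, linear constraints, derivative-free methods, generating set search, degeneracy, lower bounds

**AMS subject classifications.** 90C56, 90C30, 90C60

## 1. Introduction.

We consider the problem

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&Ax\le b,\end{array}\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, but only values of $f$ can be computed. Let $x_\star$ be a Karush–Kuhn–Tucker (KKT) point, $\mathcal A(x_\star)$ its active set, and $\mathcal A_+(x_\star)$ the set of constraints that have a positive component in some multiplier vector. Given a feasible point near $x_\star$, we want an index set $E$ with

$$\mathcal A_+(x_\star)\subseteq E\subseteq\mathcal A(x_\star).\tag{1.2}$$

This is what the gradient projection method delivers [2, 3, 4]. At a nondegenerate KKT point it means $E=\mathcal A(x_\star)$.

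Lewis and Torczon [12] showed that (1.2) can be achieved without derivatives. Suppose that $x_k\to x_\star$ and that radii $\varepsilon_k$ are available with

$$\varepsilon_k\to0\quad\text{and}\quad[-\nabla f(x_k)]_{T(x_k,\varepsilon_k)}\to0,\tag{1.3}$$

where the bracket is the projection onto the tangent cone defined by the constraints within distance $\varepsilon_k$ of $x_k$. Project $x_k$ onto the face on which these constraints hold with equality. Then the active set of the projection satisfies (1.2) for all large $k$ [12, Theorems 3.7 and 3.8].

Generating set search (GSS) supplies (1.3) at its *tangentially unsuccessful* iterations, where a trial step has failed along every generator of $T(x_k,\varepsilon_k)$. A full-dimensional cone has at least $n$ generators, and it may have exponentially many. Lewis and Torczon note this expense and recommend using the estimate at every iteration, although their guarantee does not cover the other iterations [12, Section 5.1].

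We determine what a guarantee at an arbitrary point costs. The procedures we consider, called *rules*, are deterministic. They receive a feasible point and a step length that tends to zero, and they keep nothing from earlier calls. No relation is assumed between the step length and the distance to $x_\star$. The results are as follows.

| Information | KKT points | Sufficient | Necessary |
|---|---|---|---|
| function values | nondegenerate | $3$ | $3$, if $n\ge6$ |
| function values | all | $\lceil\log_2\log_2(n+1)\rceil+5$ | more than $\log_2\log_2n-2$ |
| decrease tests | either class | $\lceil\log_2(n+1)\rceil$ | $\lceil\log_2(n+1)\rceil$ |

The upper bounds hold on every polyhedron, use only feasible points, and require neither linear independence nor a second-order condition. The lower bounds hold on every polyhedron with an interior point and a vertex, even if infeasible or distant points may be evaluated. The main result is the lower bound in the second row, Theorem 4.6. It shows that no fixed number of values works in all dimensions once strict complementarity is dropped. Theorem 4.7 gives the same bound for smooth objectives on the orthant with Hessian near the identity. There the rule is assumed to evaluate near the given point and to be correct on a neighborhood of uniform size.

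Identification from an arbitrary nearby point is well studied when the gradient is available [7, 11, 16], and more recently when it is noisy [6]. Replacing the gradient by finite differences takes $n+1$ values. The derivative-free results in [1, 5, 10, 12] concern the iterates of particular algorithms, and the active-set complexity of [15] is an upper bound on a number of iterations. Lower bounds for exact function values such as [9] concern minimization. We know of no earlier rule that guarantees (1.2) with fewer than order $n$ values, and of no earlier lower bound for this task.

Several of our tools are borrowed. The faces we use are those of [12], and the fact that small working sets contain only active constraints appears in [13]. Locating an index by a ratio of weighted sums is familiar from sparse recovery. There, order $\log\log n$ adaptive linear measurements are sufficient [8] and necessary [17] for randomized recovery of a dominant coordinate, and [18] applies this to approximately sparse gradients. In our problem the gradient need not be sparse, and the multiplier that decides the answer need not be dominant. Our square-root recursion resembles that of van Emde Boas [19], and our lower bound uses a resisting oracle in the sense of [14].

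Section 2 defines rules. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 relates both to (1.3) and to GSS.

## 2. Notation.

Let $\Omega=\{x\mid Ax\le b\}$, and let $a_i^T\ne0$ be the $i$th row of $A$. Norms are Euclidean, $B(x,r)$ is a closed ball, $e_i$ is a coordinate vector, and $\operatorname{ri}$ denotes relative interior. For $x\in\Omega$ and $\varepsilon\ge0$, the *working set* and its face are

$$I(x,\varepsilon)=\{i\mid (b_i-a_i^Tx)/\|a_i\|\le\varepsilon\},\qquad F(x,\varepsilon)=\{y\in\Omega\mid a_i^Ty=b_i\text{ for }i\in I(x,\varepsilon)\}.$$

The cone generated by $\{a_i\mid i\in I(x,\varepsilon)\}$ is $N(x,\varepsilon)$, and its polar is $T(x,\varepsilon)$. For a nonempty face $F$, we write $\mathcal A(F)$ for the set of constraints active on all of $F$.

A KKT point $x_\star$ is *nondegenerate* if $-\nabla f(x_\star)\in\operatorname{ri}N(x_\star,0)$. This is equivalent to $\mathcal A_+(x_\star)=\mathcal A(x_\star)$ [2, Lemma 3.2].

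**Definition 2.1.** *A rule with $q$ evaluations is a deterministic procedure that knows $A$ and $b$ and receives $x\in\Omega$ and $\Delta>0$. It evaluates $f$ at no more than $q$ points of $\mathbb R^n$, each of which may depend on the values already seen, and returns a set $E\subseteq\{1,\dots,m\}$. A rule with $q$ tests instead learns only the outcomes of at most $q$ comparisons $f(y)<f(y')-\rho$, where it chooses $y$, $y'$, and $\rho$.*

*A rule is valid if, for every continuously differentiable $f$ and every KKT point $x_\star$, (1.2) holds for all $(x,\Delta)$ sufficiently near $(x_\star,0)$. It is valid under nondegeneracy if this holds at every nondegenerate $x_\star$. It is local if all the points it uses lie in $B(x,\Delta)$.*

The value $f(x)$, if used, counts as an evaluation. The neighborhood in the definition may depend on $f$ and $x_\star$ in any way.

## 3. Rules that use few evaluations.

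All rules in this section are local and use only feasible points. If a step below is undefined, the rule returns $\emptyset$; the proofs show that this does not happen near $(x_\star,0)$.

### 3.1. The chain of faces.

Fix once and for all a point $z(F)\in\operatorname{ri}F$ for each nonempty face $F$. Given $x\in\Omega$, the distinct nonempty faces $F(x,\varepsilon)$, $\varepsilon\ge0$, form a chain

$$F_0\supsetneq F_1\supsetneq\dots\supsetneq F_\ell .$$

Their dimensions decrease, so $\ell\le n$, and $x\in\operatorname{ri}F_0$. Let $\varepsilon^{(i)}$ be the least $\varepsilon$ with $F(x,\varepsilon)=F_i$. Let $\varepsilon^{(\ell+1)}$ be the least $\varepsilon$ with $F(x,\varepsilon)=\emptyset$, or $\infty$ if there is none. Put $d_i=\min\{1,\varepsilon^{(i)}\}$ and $z_i=z(F_i)$, so that $0=d_0<d_1\le\dots\le d_{\ell+1}\le1$.

Let $h=\min\{1,\Delta/(1+\max_i\|z_i-x\|)\}$. For $z$ in the convex hull of the $z_i$, define

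$$D(z)=\frac{f(x+h(z-x))-f(x)}{h}.$$

The trial point lies in $\Omega\cap B(x,\Delta)$. Once $f(x)$ is known, each $D(z)$ costs one evaluation.

For the analysis, fix $f$ and a KKT point $x_\star$. If $\lambda$ is any multiplier vector, then

$$\varphi(y):=\nabla f(x_\star)^T(y-x_\star)=\sum_i\lambda_i(b_i-a_i^Ty).\tag{3.1}$$

In particular, $\varphi\ge0$ on $\Omega$. Choose $\delta\in(0,1]$ so that every positive value $\varphi(z(F))$ lies in $[\delta,1/\delta]$, and so that the hyperplane of every inactive constraint is at least $2\delta$ from $x_\star$. Put $\eta=\delta^3/(4(n+1))$.

By the mean value theorem, for some $y\in B(x,\Delta)$,

$$|D(z)-\varphi(z)|\le\|z-x\|\,\|\nabla f(y)-\nabla f(x_\star)\|+\|\nabla f(x_\star)\|\,\|x-x_\star\|.\tag{3.2}$$

The same bound holds if $h$ is replaced by any nonzero $h'\in[-h,h]$. There are finitely many faces, so for $(x,\Delta)$ sufficiently near $(x_\star,0)$ we have

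$$\|x-x_\star\|\le\eta\quad\text{and}\quad|D(z)-\varphi(z)|\le\eta\ \text{ for all such $z$ and $h'$.}\tag{3.3}$$

We assume (3.3) for the rest of the section. The rules do not know $\delta$ or $\eta$.

**Lemma 3.1.** *There are indices $0\le s\le p\le\ell$ with the following properties.*

1. *$F_p$ is the smallest face containing $x_\star$. Moreover, $d_i\le\eta$ for $i\le p$, and $d_i\ge\delta$ for $i>p$.*
2. *$\varphi(z_i)\in[\delta,1/\delta]$ for $i<s$, and $\varphi(z_i)=0$ for $i\ge s$.*
3. *If $s\le j\le p$, then $E=\mathcal A(F_j)$ satisfies (1.2).*
4. *If $x_\star$ is nondegenerate, then $s=p$.*

*Proof.* Active constraints are within $\eta$ of $x$, and inactive ones are farther than $\delta$. Hence $I(x,\varepsilon)=\mathcal A(x_\star)$ for $\eta\le\varepsilon\le\delta$, which gives Part 1.

Averaging multiplier vectors gives one whose support is $\mathcal A_+(x_\star)$. By (3.1), the zeros of $\varphi$ in $\Omega$ therefore form the face $F_\star$ on which all constraints in $\mathcal A_+(x_\star)$ are active. Let $s$ be the least index with $F_s\subseteq F_\star$. Then $s\le p$. Since $\varphi\ge0$ on $F_i$ and $z_i\in\operatorname{ri}F_i$, we have $\varphi(z_i)=0$ exactly when $F_i\subseteq F_\star$. This is Part 2.

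Part 3 follows from $x_\star\in F_j\subseteq F_\star$. In the nondegenerate case $F_\star=F_p$, which gives Part 4. ∎

It therefore suffices to find one integer in $[s,p]$.

### 3.2. Three values at nondegenerate points.

For weights $w_0,\dots,w_\ell\in[0,1]$ define

$$M(w)=w_0+n\,D\Big(z_\ell+\frac1n\sum_{i=1}^\ell w_i(z_{i-1}-z_\ell)\Big),\qquad R(w)=\frac{M(w)}{2M(\mathbf 1)},$$

where $\mathbf 1$ is the vector of ones. The argument of $D$ is a convex combination of the $z_i$ because $\ell\le n$.

**Lemma 3.2.** *If $w_0\le\dots\le w_\ell$ and $w_s\ge\delta$, then $\eta<R(w)<w_s$.*

*Proof.* Put $\gamma_0=1$ and $\gamma_i=\varphi(z_{i-1})$ for $1\le i\le s$. Let $\mu=\sum_{i=0}^sw_i\gamma_i$ and $\Gamma=\sum_{i=0}^s\gamma_i$. Part 2 of Lemma 3.1 gives

$$\delta^2\le\mu\le w_s\Gamma,\qquad1\le\Gamma\le(n+1)/\delta .$$

Since $\varphi$ is affine, (3.3) shows that $|M(w)-\mu|$ and $|M(\mathbf1)-\Gamma|$ are at most $n\eta\le\delta^2/4$. Both relative errors are thus at most $1/4$, and

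$$\eta<\frac{3\delta^3}{10(n+1)}\le\frac{3\mu}{10\Gamma}\le R(w)\le\frac{5\mu}{6\Gamma}<w_s.\qquad∎$$

**Theorem 3.3.** *Let $w_i=d_{i+1}$ for $0\le i\le\ell$. The rule that returns $I(x,R(w))$ uses three evaluations and is valid under nondegeneracy.*

*Proof.* The evaluations are $f(x)$ and one each for $M(w)$ and $M(\mathbf1)$. Since $s=p$, we have $w_s=d_{p+1}\ge\delta$. Lemma 3.2 then gives

$$\varepsilon^{(p)}\le\eta<R(w)<\varepsilon^{(p+1)}.$$

Thus $F(x,R(w))=F_p$, and every constraint in $I(x,R(w))$ is active at $x_\star$. Conversely, $R(w)>\eta$ puts every active constraint in the working set. ∎

### 3.3. Bisection.

Call $C\subseteq\{0,\dots,\ell\}$ a *candidate set* if it meets $[s,p]$. The set $\{0,\dots,\ell\}$ is one.

**Lemma 3.4.** *Let $i<i'$ be consecutive elements of a candidate set $C$. If $D(z_i)>d_{i'}$, retain the elements that are at least $i'$; otherwise retain those that are at most $i$. The result is a candidate set.*

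*Proof.* If $i<s$, then $i'\le p$ and all of $C\cap[s,p]$ lies in the upper part. This part is retained, since $D(z_i)\ge\delta-\eta>\eta\ge d_{i'}$.

If $i'>p$, then $i\ge s$ and all of $C\cap[s,p]$ lies in the lower part. This part is retained, since $D(z_i)\le\eta<\delta\le d_{i'}$.

In the remaining case both $i$ and $i'$ lie in $[s,p]$, so either part is a candidate set. ∎

**Theorem 3.5.** *There is a valid rule with $\lceil\log_2(n+1)\rceil$ tests, each of the form $f(y)<f(x)-\rho$ with $y\in\Omega$ and $\rho>0$.*

*Proof.* Since $x\in\operatorname{ri}F_0$ and $z_i\in F_0$, the point $y=x-h'(z_i-x)$ is feasible for some $h'\in(0,h]$. With $-h'$ in place of $h$, the comparison in Lemma 3.4 reads $f(y)<f(x)-h'd_{i'}$. Bisect $\{0,\dots,\ell\}$ until one index $j$ remains, and return $\mathcal A(F_j)$. ∎

### 3.4. A doubly logarithmic rule.

Function values allow a faster reduction. If $[s,p]$ contains many candidates, then a coarse subset of the candidates still meets it. If it contains few, then Lemma 3.2 locates it. We need not know which case holds.

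**Lemma 3.6.** *Suppose $f(x)$ and $M(\mathbf1)$ are known. Given a candidate set $C$ and an integer $k\ge1$, one more evaluation yields a candidate set with at most $k+\lfloor|C|/(k+1)\rfloor$ elements.*

*Proof.* For $0\le i\le\ell$, let $\nu(i)$ be the $(k+1)$st smallest element of $C\cap[i,\ell]$, or $\ell+1$ if there is no such element. The weights $w_i=d_{\nu(i)}$ are nondecreasing. Compute $R(w)$, and let $j\le\ell$ be the largest index with $d_j\le R(w)$. Retain

- every $(k+1)$st element of $C$, and
- the $k$ largest elements of $C\cap[0,j]$, or all of them if there are fewer.

If $C\cap[s,p]$ has more than $k$ elements, then one of them is in the first group. Otherwise $\nu(s)>p$, so $w_s\ge\delta$. Lemma 3.2 gives $d_p\le\eta<R(w)<d_{\nu(s)}$, whence $p\le j<\nu(s)$. Thus $C\cap[s,j]$ has at most $k$ elements. They are all in the second group, and they include $C\cap[s,p]$. ∎

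**Theorem 3.7.** *There is a valid rule with $\lceil\log_2\log_2(n+1)\rceil+5$ evaluations.*

*Proof.* Let $K_t=4\cdot2^{2^t}$, so that $K_0=8$ and $K_{t+1}=K_t^2/4$. With $k+1=K_t/2$, Lemma 3.6 reduces a candidate set of size at most $K_{t+1}$ to one of size at most $K_t$.

For $t=\lceil\log_2\log_2(n+1)\rceil$ we have $K_t\ge n+1$. After $f(x)$ and $M(\mathbf1)$, therefore, $t$ evaluations leave at most eight candidates. Three uses of Lemma 3.4 leave a single index $j$, and we return $\mathcal A(F_j)$. ∎

For example, if $n\le10^7$, then the choices $k=3612,84,12,4$ leave at most $7224,168,24,8$ candidates. Nine evaluations suffice for all such $n$.

## 4. Lower bounds.

Throughout this section $n\ge2$, and $\Omega$ has an interior point and a vertex, which we translate to the origin.

### 4.1. A flag of faces.

Choose faces $\Omega=\Omega_0\supset\Omega_1\supset\dots\supset\Omega_n=\{0\}$ with $\dim\Omega_i=n-i$. Number the constraints so that, for $1\le i\le n$, constraint $i$ is active on $\Omega_i$ but not on all of $\Omega_{i-1}$. Choose $u_i\in\Omega_{i-1}\setminus\Omega_i$, scaled so that $\sum_it_iu_i\in\Omega$ for all $t\in[0,2]^n$.

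Then $a_i^Tu_i<0$, and $a_i^Tu_j=0$ for $j>i$. Hence both $\{a_1,\dots,a_n\}$ and $\{u_1,\dots,u_n\}$ are bases. On the nonnegative orthant we take $u_i=e_i$ and $a_i=-e_i$.

We use two facts about a point $\bar x=\sum_{i>p}t_iu_i$ with all $t_i\in(0,2)$.

- It lies in $\operatorname{ri}\Omega_p$. Constraints $1,\dots,p$ are active there, and constraints $p+1,\dots,n$ are not.
- Its normal cone has dimension $p$. Every combination of $a_1,\dots,a_p$ with positive coefficients therefore lies in the relative interior of that cone.

**Theorem 4.1.** *A rule with $q$ tests that is valid under nondegeneracy has $q\ge\lceil\log_2(n+1)\rceil$.*

*Proof.* Let $f_p(y)=-\sum_{i\le p}a_i^Ty$. Every point $\bar x$ as above is a nondegenerate KKT point for $f_p$. Start with $x^{(n)}=0$. Given $x^{(p)}$, choose an open neighborhood $U_p$ of $(x^{(p)},0)$ on which the rule is correct for $f_p$. Then put $x^{(p-1)}=x^{(p)}+t_pu_p$, with $t_p\in(0,2)$ so small that $(x^{(p-1)},0)\in U_p\cap\dots\cap U_n$.

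For small $\Delta$, the input $(x^{(0)},\Delta)$ lies in all of $U_0,\dots,U_n$. On this one input the rule returns $n+1$ different sets for $f_0,\dots,f_n$. Hence $2^q\ge n+1$. ∎

Counting outcomes does not work for exact values. We proceed in two steps. First we turn validity, which is an asymptotic property, into finitely many requirements at a single input. Then we show that a rule with few evaluations cannot meet them all.

### 4.2. A single input that is near many KKT points.

Fix $\beta\in(0,1/10]$. Call $\sigma=(\sigma_0,\dots,\sigma_n)$ *separated* if $\sigma_n=\beta$ and $0<\sigma_i\le\sigma_{i+1}^4$ for $i<n$. The associated input is

$$x=\sum_{i=1}^{n-1}\sigma_iu_i+\Big(1+\sum_{i=0}^{n-1}\sqrt{\sigma_i}\Big)u_n,\qquad\Delta=\sigma_0.\tag{4.1}$$

Let $W(y)\in\mathbb R^n$ have components $-a_i^T(y-x)$, $1\le i\le n$. For $0\le p<n$, $g\in\mathbb R^n$, and $c\in\mathbb R$, let $\mathcal F_p(g,c)$ be the class of continuously differentiable $f$ such that

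$$f(y)=c+g^TW(y)\ \text{ if }\|y-x\|\le\sigma_p,\qquad f(y)=0\ \text{ if }\|y-x\|>\sigma_{p+1}.$$

Let $P(p,\delta)$ be the compact set of $\bar g\in\mathbb R^n$ whose support is contained in $\{1,\dots,p\}$ and whose nonzero components lie in $[\delta,1/\delta]$. Finally, fix a $C^\infty$ function $\chi$ that equals one on $B(0,1/4)$ and vanishes outside $B(0,1/2)$.

**Lemma 4.2.** *Fix a valid rule, an index $0\le p<n$, the numbers $\sigma_{p+1},\dots,\sigma_n$, and $\delta\in(0,1]$. There is $r>0$ with the following property. Suppose that $\sigma$ is separated and that*

$$\sigma_p\le r,\qquad\bar g\in P(p,\delta),\qquad\|g-\bar g\|\le r,\qquad|c|\le\sigma_p^{2/3}.$$

*Then, for at least one $f\in\mathcal F_p(g,c)$, the output on the input (4.1) satisfies*

$$\operatorname{supp}\bar g\subseteq E\cap\{1,\dots,n\}\subseteq\{1,\dots,p\}.\tag{4.2}$$

*The same holds for a rule that is valid under nondegeneracy, provided we also require $\operatorname{supp}\bar g=\{1,\dots,p\}$.*

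*Proof.* Suppose not. Then for each $k$ there are data $\sigma^k,\bar g^k,g^k,c^k$ satisfying the hypotheses with $r=1/k$, such that (4.2) fails for *every* function in the corresponding class. Let $x^k$ be given by (4.1), and put

$$\bar x=\sum_{p<i<n}\sigma_iu_i+\Big(1+\sum_{p<i<n}\sqrt{\sigma_i}\Big)u_n,\qquad\rho_k=\|x^k-\bar x\|.$$

By separation, $\rho_k/(\sigma_p^k)^{1/2}\to\|u_n\|$. Pass to a subsequence along which $\bar g^k\to\bar g$, all $\bar g^k$ have the support of $\bar g$, and

$$\rho_k\le\sigma_{p+1}/6,\qquad\rho_{k+1}\le\rho_k/4,\qquad\sigma_p^k\le\rho_k/4.$$

The balls $B_k=B(x^k,\rho_k/2)$ are then disjoint and lie in $B(\bar x,\sigma_{p+1}/4)$. Define

$$\psi(y)=-\sum_i\bar g_ia_i^T(y-\bar x),\qquad\psi_k(y)=c^k-\sum_ig_i^ka_i^T(y-x^k),$$

$$f(y)=\chi\Big(\frac{y-\bar x}{\sigma_{p+1}}\Big)\psi(y)+\sum_k\chi\Big(\frac{y-x^k}{\rho_k}\Big)\big(\psi_k(y)-\psi(y)\big).$$

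Since $a_i^Tu_n=0$ for $i\le p$, we have $\psi(x^k)=O(\sigma_p^k)=o(\rho_k)$. Also $c^k=o(\rho_k)$ and $\nabla\psi_k-\nabla\psi\to0$. On $B_k$, therefore, the $k$th term of the sum is $o(\rho_k)$ and its gradient is $o(1)$. Every point of $B_k$ is at least $\rho_k/2$ from $\bar x$. It follows that $f$ is continuously differentiable, with $-\nabla f(\bar x)=\sum_i\bar g_ia_i$.

Thus $\bar x$ is a KKT point with $\operatorname{supp}\bar g\subseteq\mathcal A_+(\bar x)$. It is nondegenerate if $\operatorname{supp}\bar g=\{1,\dots,p\}$. Since $(x^k,\sigma_0^k)\to(\bar x,0)$, validity gives (4.2) for this $f$ and all large $k$.

On the other hand, $f=\psi_k$ on $B(x^k,\sigma_p^k)$, and $f$ vanishes outside $B(x^k,\sigma_{p+1})$. So $f$ belongs to the $k$th class for every $k$, a contradiction. ∎

### 4.3. Two values do not suffice.

**Theorem 4.3.** *If $n\ge6$, then no rule with two evaluations is valid under nondegeneracy.*

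*Proof.* Suppose there is such a rule. We may assume it always makes two evaluations. Choose a separated $\sigma$ in the order $p=n-1,\dots,0$, with the following additional conditions when $p\le5$. Let $r_p\le1/3$ be a radius from Lemma 4.2 for $\delta=1$, and let $r_p'$ be one for $\delta=r_p$. Take $\sigma_p\le\min\{r_p,r_p'\}$ so small that

$$\Big\|\sum_ig_ia_i\Big\|\,\sigma_p\le\sigma_p^{2/3}\quad\text{whenever }\|g\|\le3/r_p.\tag{4.3}$$

Run the rule on (4.1). Let $y_1$ be its first point, and let $y_2$ be its second point when the first value is zero. Put $w=W(y_2)-W(y_1)$. The shells $\sigma_p<\|y-x\|\le\sigma_{p+1}$ are disjoint. Hence for at least four $p\in\{0,\dots,5\}$ the shell contains neither $y_1$ nor $y_2$.

For each such $p$ let $\mathbf1_p=e_1+\dots+e_p$. If $w=0$, take $g=\bar g=\mathbf1_p$. Otherwise let $\alpha=\mathbf1_p^Tw/\|w\|$, so that $|\alpha|\le\sqrt5$, and choose as follows.

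- If $|\alpha|\le r_p$, take $\bar g=\mathbf1_p$ and $g=\bar g-\alpha w/\|w\|$.
- If $|\alpha|>r_p$, take $g=\bar g=\mathbf1_p/|\alpha|$, which lies in $P(p,r_p)$.

In all cases $\|g\|\le3/r_p$ and $g^Tw\in\{0,\pm\|w\|\}$.

Choose $c$ so that $c+g^TW(y)$ vanishes at the first of $y_1,y_2$ that lies in $B(x,\sigma_p)$. If neither does, take $c=0$. By (4.3), $|c|\le\sigma_p^{2/3}$. Every $f\in\mathcal F_p(g,c)$ now has $f(y_1)=0$. The value $f(y_2)$ is $g^Tw$ if both points lie in the ball, and zero otherwise.

Only three pairs of values can occur, so two different $p$ lead to the same output. But Lemma 4.2 requires $E\cap\{1,\dots,n\}=\{1,\dots,p\}$ for each of them. ∎

### 4.4. The adversary.

Fix a separated $\sigma$ and the input (4.1). We answer the evaluations of a rule one at a time, while keeping many gradients consistent with the answers.

A *state of length $L$* consists of indices $1\le i_1<\dots<i_{L+1}\le n$, a set $S\subseteq\{1,\dots,i_1-1\}$, and vectors $g,v_1,\dots,v_L\in\mathbb R^n$. Write $\tau_j=\sigma_{i_j}$ and $\bar\tau=\tau_{L+1}$, and note that $\tau_j\le\tau_{j+1}^4$ and $\bar\tau\le1/10$. For a vector $v$, let $v^\circ$ be $v$ with its components in $S$ set to zero. We require:

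**(A)** $\bar\tau\le g_i\le1/\bar\tau$ for $i\in S$, and $\|g^\circ\|\le\tau_1$.

**(B)** $\|v_j\|\le1/\bar\tau$ and $\|v_j^\circ-e_{i_j}\|\le\tau_{j+1}+\tau_1$ for $1\le j\le L$.

**(C)** Each point $y$ evaluated so far is either *far* or *near*. A far point has $\|y-x\|>\bar\tau$ and received the answer $0$. A near point has $\|y-x\|\le\tau_1$, received the answer $g^TW(y)$, and satisfies $v_j^TW(y)=0$ for all $j$.

The set $S$ holds the constraints that have been given positive multipliers. Adding a multiple of $v_j$ to $g$ can create one more, for constraint $i_j$, without changing any answer. Keeping only a consecutive run of the indices, with the corresponding $v_j$, preserves (A)–(C), because $\tau_1$ can only increase and $\bar\tau$ can only decrease.

**Lemma 4.4.** *Let $K\ge1$ and $H=K(K+4)+1$. Given a state of length at least $2H$ and any new point $y$, there is an answer at $y$ after which a state of length $K$ exists.*

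*Proof.* If $\|y-x\|>\tau_{H+1}$, answer $0$ and keep $i_1,\dots,i_{K+1}$. Otherwise keep $i_{H+1},\dots,i_{2H+1}$ and renumber. We may thus assume that $L=H$ and $\|y-x\|\le\tau_1$.

Put $\omega_j=v_j^TW(y)$. Divide the positions $1,\dots,H-1$ into $K$ consecutive blocks of length $K+4$. For the block that starts at position $a$, let

$$J_a=\{a+2,\dots,a+K+1\},\qquad\kappa_a=\tau_{a+K+3}.$$

We either stay inside one block or keep one position from each block.

*Case 1: for some block, $\omega_a\ne0$ and $\kappa_a|\omega_j|\le|\omega_a|$ for all $j\in J_a$.* Write $\kappa=\kappa_a$. Take the indices $i_{a+2},\dots,i_{a+K+2}$, and put

$$S'=S\cup\{i_a\},\qquad g'=g+\kappa v_a,\qquad v_j'=v_j-\frac{\omega_j}{\omega_a}v_a\quad(j\in J_a).$$

Answer $g'^TW(y)$. Then (C) holds. The new extreme scales are $\tau_1'=\tau_{a+2}$ and $\bar\tau'=\tau_{a+K+2}\le\kappa^4$, and we have $\kappa\le\bar\tau^4$.

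The components of $g$ in $S$ change by at most $\kappa/\bar\tau\le\bar\tau^3$, so they lie in $[\bar\tau',1/\bar\tau']$. Outside $S$, the vector $g'$ differs from $\kappa e_{i_a}$ by at most

$$\tau_1+\kappa(\tau_{a+1}+\tau_1)\le2\tau_{a+1}\le\min\{\kappa/2,\ \tau_{a+2}\}.$$

Hence $g'_{i_a}\in[\kappa/2,2\kappa]\subseteq[\bar\tau',1/\bar\tau']$, and the part of $g'$ outside $S'$ has norm at most $\tau_1'$. This is (A).

Next, $\|v_j'\|\le(1+1/\kappa)/\bar\tau\le2/\kappa^2\le1/\bar\tau'$. Since $i_a\in S'$, the part of $v_j'-e_{i_j}$ outside $S'$ has norm at most

$$\tau_{j+1}+\tau_1+\frac{2\tau_{a+1}}{\kappa}\le\tau_{j+1}+\tau_{a+2}^4+2\tau_{a+2}^3\le\tau_{j+1}+\tau_1'.$$

This is (B).

*Case 2: for every block, either $\omega_a=0$, or $|\omega_a|<\kappa_a|\omega_j|$ for some $j\in J_a$.* Put $v_a'=v_a$ in the first event, and $v_a'=v_a-(\omega_a/\omega_j)v_j$ in the second. Take as indices the $i_a$ at the starts of the $K$ blocks, followed by $i_H$. Keep $S$ and $g$, and answer $g^TW(y)$. Conditions (A) and (C) hold.

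The new index that follows $i_a$ is $i_{a^+}$, where $a^+=a+K+4$. We have

$$\|v_a'-v_a\|\le\kappa_a/\bar\tau\le\tau_{a^+}^3.$$

Therefore $\|v_a'\|\le2/\bar\tau\le1/\tau_H$, and

$$\|(v_a')^\circ-e_{i_a}\|\le\tau_{a+1}+\tau_1+\tau_{a^+}^3\le\tau_{a^+}+\tau_1.$$

This is (B). ∎

**Proposition 4.5.** *Let $n\ge16^{2^q}$, let $\sigma$ be separated, and run any rule with $q$ evaluations on the input (4.1). There are answers to its evaluations, indices $1\le p_1<i_\star\le p_2<n$, and vectors $g^1,g^2,\bar g^1,\bar g^2$ with $i_\star\in\operatorname{supp}\bar g^2$, such that the following hold for $\nu=1,2$, with $p=p_\nu$ and $\theta=\sqrt{\sigma_p}$.*

1. *Each evaluated point $y$ either has $\|y-x\|\le\sigma_p$ and answer $(g^\nu)^TW(y)$, or has $\|y-x\|>\sigma_{p+1}$ and answer $0$.*
2. *$\bar g^\nu\in P(p,\sigma_{p+1})$, and $g^\nu=\bar g^\nu+\theta e_j+\xi$ for some $j$ and $\xi$ with $p<j<n$ and $\|\xi\|\le3\beta\theta$.*

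*Proof.* Let $L_t=\frac12\cdot12^{2^t}-2$. Then $L_0=4$, and

$$L_{t+1}=2(L_t+2)^2-2\ge2\big(L_t(L_t+4)+1\big).$$

Since $L_q+1\le n$, we can start with the state of length $L_q$ given by $i_j=j$, $S=\emptyset$, $g=0$, and $v_j=e_j$. Apply Lemma 4.4 at each evaluation. When the rule stops we have, after truncating if necessary, a state of length four. Put

$$p_1=i_1,\qquad i_\star=i_2,\qquad p_2=i_3,$$

$$g^1=g+\sqrt{\tau_1}\,v_2,\qquad g^2=g+2\tau_4v_2+\sqrt{\tau_3}\,v_4.$$

Part 1 follows from (C), because $\tau_1\le\sigma_p$ and $\sigma_{p+1}\le\bar\tau$ for both values of $p$.

Let $\bar g^1$ agree with $g^1$ on $S$ and vanish elsewhere. Let $\bar g^2$ agree with $g^2$ on $S\cup\{i_2\}$ and vanish elsewhere. On $S$, both differ from $g$ by at most $3\tau_4/\bar\tau\le3\bar\tau^3$. These components therefore lie in $[\tau_4,1/\tau_4]$, which is contained in $[\sigma_{p+1},1/\sigma_{p+1}]$ for both values of $p$.

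For $\nu=1$ we have $\theta^2=\tau_1$, and

$$\|(g^1)^\circ-\theta e_{i_2}\|\le\theta^2+\theta(\tau_3+\tau_1)\le3\beta\theta.$$

This gives Part 2 with $j=i_2$.

For $\nu=2$ we have $\theta^2=\tau_3$, and

$$\|(g^2)^\circ-2\tau_4e_{i_2}-\theta e_{i_4}\|\le\tau_1+2\tau_4(\tau_3+\tau_1)+\theta(\bar\tau+\tau_1)\le\theta^2+2\beta\theta\le3\beta\theta.$$

Since $\theta\le\tau_4^2$, the component $\bar g^2_{i_2}$ lies in $[\tau_4,3\tau_4]$. This gives $i_\star\in\operatorname{supp}\bar g^2$, and Part 2 with $j=i_4$. ∎

### 4.5. The doubly logarithmic lower bound.

**Theorem 4.6.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a polyhedron with an interior point and a vertex. Every valid rule with $q$ evaluations has*

$$q>\log_2\log_2n-2.$$

*Proof.* Otherwise $n\ge16^{2^q}$. Choose $\sigma_{n-1},\dots,\sigma_0$ in this order, with $\sigma_p\le\sigma_{p+1}^4$ and $2\sqrt{\sigma_p}\le r_p$. Here $r_p$ is a radius from Lemma 4.2 for $\delta=\sigma_{p+1}$; it depends only on the scales already chosen.

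Apply Proposition 4.5, and let $E$ be the output of the rule on the answers given there. By Part 1, every function in $\mathcal F_{p_1}(g^1,0)$ or $\mathcal F_{p_2}(g^2,0)$ produces these answers, and hence this output. By Part 2,

$$\|g^\nu-\bar g^\nu\|\le2\sqrt{\sigma_{p_\nu}}\le r_{p_\nu},$$

so Lemma 4.2 applies to both classes. For $\nu=1$ it gives $i_\star\notin E$, and for $\nu=2$ it gives $i_\star\in E$. This is a contradiction. ∎

The functions constructed in Lemma 4.2 need not have Lipschitz gradients. The next result shows that the bound persists for very well behaved objectives, provided the rule is local and its neighborhood of correctness is uniform.

**Theorem 4.7.** *Let $\Omega$ be the nonnegative orthant in $\mathbb R^n$, $n\ge2$, and consider a local rule with $q$ evaluations. Suppose that for each $\delta\in(0,1]$ there is $r(\delta)>0$ such that (1.2) holds whenever*

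1. *$f\in C^\infty$ and $\|\nabla^2f-I\|\le1/2$ on $\mathbb R^n$;*
2. *the nonzero components of the minimizer $x_\star$ and of $\nabla f(x_\star)$ lie in $[\delta,1/\delta]$; and*
3. *$\|x-x_\star\|\le r(\delta)$ and $\Delta\le r(\delta)$.*

*Then $q>\log_2\log_2n-2$.*

*Proof.* Suppose $n\ge16^{2^q}$. Choose a separated $\sigma$ with $2\sqrt{\sigma_p}\le r(\sigma_{p+1}/2)$ for all $p<n$. Here $W(y)=y-x$. Apply Proposition 4.5 to the rule that adds $\frac12\|y-x\|^2$ to each answer before passing it to the given rule.

Fix $\nu$, and let $p,\theta,j,\xi$ be as in that proposition. By locality, all evaluated points lie in $B(x,\sigma_0)$. The given rule therefore sees the values of

$$Q(y)=(g^\nu)^T(y-x)+\tfrac12\|y-x\|^2.$$

Define

$$x_\star=x-\sum_{i=1}^p\sigma_ie_i-\theta e_j,\qquad\zeta=\nabla Q(x_\star)-\bar g^\nu=\xi-\sum_{i=1}^p\sigma_ie_i.$$

Then $\theta\le\|x-x_\star\|\le2\theta$ and $\|\zeta\|\le4\beta\theta$. Put

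$$f(y)=Q(y)-\chi\Big(\frac{y-x_\star}{\theta}\Big)\,\zeta^T(y-x_\star).$$

The Hessian of the last term has norm at most $C\|\zeta\|/\theta\le4C\beta$, where $C$ depends only on $\chi$. Condition 1 thus holds if $\beta$ was chosen small enough. Since $\sigma_0<\theta/2$, we have $f=Q$ on $B(x,\sigma_0)$.

Now $\nabla f(x_\star)=\bar g^\nu$, and $x_\star$ vanishes in exactly its first $p$ components. So $x_\star$ is the minimizer. Its nonzero components lie in $[\sigma_{p+1}/2,2]$, and Conditions 2 and 3 hold with $\delta=\sigma_{p+1}/2$. Hence $\operatorname{supp}\bar g^\nu\subseteq E\subseteq\{1,\dots,p_\nu\}$ for both $\nu$. As before, $i_\star$ gives a contradiction. ∎

The rule of Theorem 3.7 satisfies the hypothesis of Theorem 4.7. Indeed, under Conditions 1 and 2, both the constant $\eta$ and the bound (3.2) are controlled by $n$, $\delta$, $\|x-x_\star\|$, and $\Delta$. The answer for this class is thus also $\log_2\log_2n+O(1)$.

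## 5. Consequences for generating set search.

The preceding bounds can be read as the cost of obtaining hypothesis (1.3). A *radius rule* is a procedure as in Definition 2.1 that returns a number $\varepsilon\ge0$ instead of a set. Call it *valid* if its outputs satisfy (1.3) for every continuously differentiable $f$, every KKT point $x_\star$, and every sequence of inputs $(x_k,\Delta_k)\to(x_\star,0)$.

**Proposition 5.1.** *A valid radius rule with $q$ evaluations exists if and only if a valid rule with $q$ evaluations exists.*

*Proof.* Given a valid radius rule, return the active set of the projection of $x$ onto $F(x,\varepsilon)$, or $\mathcal A(x)$ if this face is empty. The resulting rule is valid by the theorems of Lewis and Torczon stated after (1.3).

Conversely, given a valid rule, return the least $\varepsilon\ge0$ with $E\subseteq I(x,\varepsilon)$. For large $k$, (1.2) gives $\varepsilon_k\le\|x_k-x_\star\|$ and $-\nabla f(x_\star)\in N(x_k,\varepsilon_k)$. The projection of $-\nabla f(x_\star)$ onto the polar cone is then zero. Projections are nonexpansive, so

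$$\|[-\nabla f(x_k)]_{T(x_k,\varepsilon_k)}\|\le\|\nabla f(x_k)-\nabla f(x_\star)\|\to0.\qquad∎$$

Consider a run of GSS with $\Delta_k\to0$, and any subsequence of iterates that converges to a KKT point. The iterations in it may be successful or not. By Theorem 3.7 and Proposition 5.1, the identification theorems of [12] apply along this subsequence at a cost of $\log_2\log_2n+O(1)$ evaluations per estimate. By Theorem 4.6, no deterministic rule that works for arbitrary convergent sequences improves on this by more than an additive constant.

If the limit is nondegenerate, then Theorem 3.3 needs only two new evaluations, since $f(x_k)$ is known. It also makes the working set itself equal to the active set, even when the active constraints are linearly dependent.

As an illustration, take the pyramid in [12, (3.3)]:

$$\text{minimize }-x_3\quad\text{subject to}\quad\pm(x_1+x_2)+x_3\le1,\quad\pm\tfrac12(x_1-x_2)+x_3\le1.$$

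At $x=(0,0,1-t)$ the radius used in [12] is $t/\sqrt3$, and the working set misses two of the four constraints active at the apex. Our chain consists of $\Omega$ and the apex, with $d_1=t/\sqrt3$ and $d_2=1$ for small $t$. With $z(\Omega)=0$, Theorem 3.3 uses the radius

$$R(w)=\frac{1-3t+t/\sqrt3}{2(2-3t)},$$

which tends to $1/4$ as $t\to0$. The working set then contains all four constraints.

## 6. Conclusions.

Identifying the active set takes far fewer function values than a gradient or a full poll. For deterministic rules without memory, on polyhedra with an interior point and a vertex, the number is three at nondegenerate points when $n\ge6$, and $\log_2\log_2n+O(1)$ in general. If only the outcomes of decrease tests are used, it is $\lceil\log_2(n+1)\rceil$ in both cases.

Our rules assume that the limit is a KKT point. They do not certify this, as the polls of GSS do, and they use exact function values. The lower bounds do not apply to randomized procedures, or to procedures that spread their evaluations over many iterations. The hard inputs involve very widely separated scales, so the bounds describe asymptotic identification rather than computation in fixed precision. We have not determined the additive constant in the degenerate case. We also do not know whether Theorem 4.7 holds without a uniform neighborhood.
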